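# The largest dimension complexity allowed by distribution-independent SQ learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How large can the dimension complexity of a class be if statistical queries learn it under every input distribution? Consider classes on $2^n$ points that are learnable to error $\varepsilon\le1/4$ with $m$ queries of tolerance $\tau$, where $\rho=\tau/\varepsilon$ is below an absolute constant. For $m\ge n^3$, we show that the largest dimension is $2^{n-\Theta(\rho n/\log m)}$, up to constant factors. Polynomially many queries therefore allow dimension $2^{n-\Theta(n/\log n)}$ at fixed $\rho$, and allow dimension $\Omega(2^n)$ exactly when $\rho=O(\log n/n)$. For every $\alpha>0$, already $O_\alpha(n)$ queries of tolerance $\Omega(\varepsilon)$ allow dimension $\Omega(2^{(1-\alpha)n})$. This raises the exponent $1/3$ in Mausberg's separation to every constant below one, and we prove that these resources cannot give exponent $1-o(1)$. For every $m\ge6$, the logarithm of the largest dimension is $\Theta(\min\{n,m\log(1/\rho)\})$, up to an additive $O(\log n)$. The bounds cover ordinary, probabilistic, and prior-average dimension at fixed error below $1/2$. The lower bounds use random classes with proper deterministic learners. The upper bounds apply to all randomized learners.

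**Keywords:** Statistical queries, tolerance, dimension complexity, sign-rank, Kolmogorov widths

## 1. Introduction

How much can a statistical-query (SQ) learner gain over a fixed feature space? Every class on $2^n$ points has a linear representation in dimension $2^n$. Feldman et al. (2026) asked whether distribution-independent SQ learnability forces a dimension polynomial in the learner's resources. It does not. The remaining problem is to find the dimension that a given number of queries and a given tolerance do force.

We determine the logarithm of this dimension up to a constant factor and an additive $O(\log n)$, provided there are at least six queries and the tolerance is at most a small multiple of the error. With at least $n^3$ queries, or at a fixed ratio of tolerance to error with at least $2n$ queries, we also determine how far the logarithm falls below $n$. This requires both new separating classes and a new representation theorem for all SQ-learnable classes.

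Patel (2026) gave a class of DNFs with dimension $2^{\Omega(n^{1/3})}$ that is learnable with $2^{\widetilde O(n^{2/9})}$ queries of tolerance $2^{-\widetilde O(n^{2/9})}$. The closest earlier result is Theorem 1 of Mausberg (2026), which builds on the incidence flips of Hatami et al. (2022). It gives classes of VC dimension two and dimension $\Theta(2^{n/3})$ that are properly learnable with $O(n+1/\varepsilon)$ queries of tolerance $\Omega(\varepsilon/\log(1/\varepsilon))$. Mausberg also bounds dimension by $\lceil1/\tau\rceil^m$ times a logarithmic factor, and leaves the dependence on tolerance open. That upper bound says nothing once $m\ge n$.

Several related results concern other models. Sherstov (2008) separated sign-rank from classical SQ dimension, which describes learning under a known marginal. Barzilai (2026) and Chen et al. (2026) proved superpolynomial separations for gradient-trained networks. Alon et al. (2016) proved sublinear upper bounds on the sign-rank of square matrices of bounded VC dimension. Our upper bounds assume nothing about the number of hypotheses.

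### 1.1. Proof overview

Like Hatami et al. and Mausberg, we put random signs on a prescribed support and make every other label positive. Counting then gives dimension proportional to the support size. The task is to make the supports much larger while keeping the class learnable.

We index hypotheses by the leaves of a tree. Each node forbids a random set of density $p$, and the support of a leaf avoids every set on its path. The learner explores the nodes whose forbidden sets carry almost no negative mass. An adversarial marginal can make wrong nodes pass this test. However, if about $n/p$ nodes pass, then nearly all negative mass lies on a small known set, whose labels can be fitted directly. We can take $p$ proportional to $\rho$ and the depth of order $n/\log m$. The supports then have density $2^{-O(\rho n/\log m)}$.

For the matching upper bound, run an arbitrary learner against a reference distribution. Minimax turns its queries into a score and a family of reweightings, such that the reweightings are large wherever the score is wrong. We recurse on the reweighted distributions. A suitable polynomial combines the resulting scores and reduces the squared hinge loss by a factor $1+\Omega(\rho)$ at each level. We can afford about $n/\log m$ levels. A Kashin subspace then corrects the remaining loss at all points simultaneously.

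### 1.2. Main result

Fix one of four notions: ordinary dimension $\mathrm{dc}$, exact probabilistic dimension $\mathrm{dc}^{\rm pr}_{1/2}$, expected-error dimension $\mathrm{dc}_\eta$, or prior-average dimension $\mathrm{adc}_{\eta,\delta}$. Section 2 defines them. The parameters $0\le\eta<1/2$ and $0\le\delta<1$ are fixed throughout, and $\log$ is binary.

Let $\Delta=\Delta(n,m,\tau,\varepsilon)$ be the logarithm of the largest dimension of a class on $2^n$ points that can be learned to error $\varepsilon$, under every marginal, with $m$ queries of tolerance $\tau$.

**Theorem 1 (Largest learnable dimension)** There are absolute constants $\rho_0,c,C>0$, and a constant $C'$ depending only on $\eta,\delta$, with the following property. Let $n\ge2$, $m\ge6$, $0<\varepsilon\le1/4$, and $0<\rho=\tau/\varepsilon\le\rho_0$. Then
$$
c\min\{n,m\log(1/\rho)\}-C'\ \le\ \Delta\ \le\ C\min\{n,m\log(1/\rho)\}+C\log n. \tag{1}
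$$
If $m\ge n^3$, then
$$
n-\frac{C\rho n}{\log m}-C'\ \le\ \Delta\ \le\ n-\frac{c\rho n}{\log m}+C. \tag{2}
$$
If $m\ge2n$, then
$$
n-\frac{Cn}{\log(m/n)}-C'\ \le\ \Delta\ \le\ n-\frac{c\rho^2n}{\log(m/n)}+C. \tag{3}
$$
The lower bounds are attained with proper deterministic learners. The upper bounds allow randomized improper learners.

**Proof sketch** The tree classes of Theorem 6 give the lower bounds in (2) and (3). The coded incidences of Theorem 7 give the lower bound in (1). Theorem 8 gives all three upper bounds. Appendix E chooses the parameters. ∎

At fixed $\rho\le\rho_0$, equation (3) shows that dimension $2^{(1-o(1))n}$ is possible exactly when $m/n\to\infty$. For a polynomial budget $m\ge n^3$, equation (2) shows that dimension $\Omega(2^n)$ is possible exactly when $\rho=O(\log n/n)$. With linearly many queries we obtain the following strengthening of Mausberg's separation.

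**Corollary 2 (Every exponent below one)** For every $0<\alpha<1$ and all sufficiently large $n$, some class on $2^n$ points has VC dimension $O(1/\alpha)$ and all four dimensions $\Omega_{\eta,\delta}(2^{(1-\alpha)n})$. For every $0<\varepsilon\le1/4$, it has a proper deterministic learner with error $\varepsilon$ and
$$
m=2^{O(1/\alpha)}n,\qquad \tau=2^{-19}\varepsilon .
$$

The query count is independent of $\varepsilon$. The tolerance is linear in $\varepsilon$ and independent of $\alpha$.

## 2. Learning and representation models

A class is a set $\mathcal H\subseteq\{-1,+1\}^X$ on a finite domain of size $Q$. Unless stated otherwise, $Q=2^n$. The loss of a predictor $g$ under a marginal $D$ and target $h$ is $D\{g\ne h\}$. We write
$$
D^-(A)=D(A\cap\{h=-1\})
$$
for the negative mass of a set, and $u_+=\max\{u,0\}$.

**Statistical queries.** An oracle answers a query $q:X\times\{-1,+1\}\to[-1,1]$ with any number within $\tau$ of $\mathbb E_Dq(x,h(x))$ (Kearns, 1998). It may adapt to the interaction so far, but does not see the learner's unused coins. An $(m,\tau,\varepsilon)$-learner asks at most $m$ queries and has expected loss at most $\varepsilon$ for every $D$, every $h\in\mathcal H$, and every such oracle. It is proper if its output lies in $\mathcal H$. We do not charge for computation. We extend each learner so that it asks exactly $m$ queries and returns a predictor on every sequence of answers.

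**Dimension.** All dimensions are positive integers. Ordinary dimension $\mathrm{dc}(\mathcal H)$ is the least dimension of a space $V\subseteq\mathbb R^X$ that contains, for each $h\in\mathcal H$, a function $F$ with $hF>0$ everywhere. It equals the sign-rank of the table (Ben-David et al., 2002).

For $\phi:X\to\mathbb R^d$, let $\mathcal E_\phi(D,h)$ be the least loss of a predictor $\operatorname{sign}\langle w,\phi\rangle$, with $\operatorname{sign}(0)=+1$. Each remaining notion is the least $d$ for which a single law on maps $\phi$ meets the stated condition.

- For $\mathrm{dc}^{\rm pr}_{1/2}$, we require $\Pr_\phi[\mathcal E_\phi(D,h)=0]\ge1/2$ for all $D,h$ (Chornomaz et al., 2025).
- For $\mathrm{dc}_\eta$, we require $\mathbb E_\phi\mathcal E_\phi(D,h)\le\eta$ for all $D,h$ (Kamath et al., 2020).
- For $\mathrm{adc}_{\eta,\delta}(\pi)$, the preceding inequality must hold for all $D$ on a set of targets of mass at least $1-\delta$ under the prior $\pi$ (Karchmer and Malach, 2025). We write $\mathrm{adc}_{\eta,\delta}(\mathcal H)$ for the maximum over priors.

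**Remark 3 (Comparing the notions)** All four quantities are at most $\mathrm{dc}\le Q$, and $\mathrm{adc}_{\eta,\delta}\le\mathrm{dc}_\eta$. Appending a constant feature caps the loss at $1/2$, so $\mathrm{dc}_{1/4}\le\mathrm{dc}^{\rm pr}_{1/2}+1\le2\,\mathrm{dc}^{\rm pr}_{1/2}$ (Mausberg, 2026, Lemma 7). It therefore suffices to prove upper bounds for $\mathrm{dc}$ and lower bounds for $\mathrm{adc}_{\eta,\delta}$, after increasing $\eta$ to at least $1/4$.

## 3. A learner from forbidden sets

The construction has two parameters: an integer $1\le k\le n$, and a density $p$ whose reciprocal is an integer in $[8,n]$. Put
$$
t=\frac{16n}p,\qquad r=\frac{96k}p,\qquad p'=\frac p{96},\qquad t'=\frac{16n}{p'},\qquad J=2\cdot8^kt'. \tag{4}
$$
Take the prefix tree of $\{0,1\}^n$, read in blocks of $k$ bits. The last block may be shorter. This tree has $Q$ leaves, depth $\lceil n/k\rceil$, and at most $2^k$ children per node.

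A random set of density $u$ contains each point of $X$ independently with probability $u$. Independently draw

- a forbidden set $B_v$ of density $p$ for each nonroot node $v$;
- a set $R_w$ of density $2^{-pn/k}$ for each leaf $w$;
- auxiliary sets $B'_1,\dots,B'_J$ of density $p'$.

The support $S_w$ consists of the points of $R_w$ that lie in no forbidden set on the path to $w$, including $B_w$. The leaf hypothesis $h_w$ has arbitrary signs on $S_w$ and is positive elsewhere. Call a function *sparse* if it has at most $r$ negative points. The *tree class* consists of the leaf hypotheses and all sparse functions.

The sparse functions make proper learning possible, and the auxiliary sets act as group tests for learning them. The sets $R_w$ serve only to bound the VC dimension.

**Theorem 4 (Tree learner)** With probability $1-o(1)$ over the sets as $n\to\infty$, uniformly in $k$ and $p$, the following hold for every choice of signs. Every support has at least $2^{n-3pn/k-2}$ points. The tree class has VC dimension at most $99k/p$. For every $\tau>0$, it has a proper deterministic learner with $O(8^kn/p)$ queries of tolerance $\tau$ and loss at most $2^{16}\tau/p$.

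**The algorithm.** Say that a set *passes* if the answer to a query for its negative mass is at most $\tau$.

1. Mark the root. Test the children $v$ of marked nodes one at a time, and mark $v$ if $B_v$ passes. Stop when $t$ nonroot nodes are marked or no untested child remains.
2. If $t$ nonroot nodes are marked, let $Z$ contain the points lying in fewer than $pt/2$ of their forbidden sets. Go to step 4.
3. Otherwise query the loss of $h_w$ at each marked leaf, and return it if the answer is at most $\tau$. If none is returned, test all auxiliary sets and select $t'$ that pass. Let $Z$ contain the points lying in fewer than $p't'/2$ of them.
4. Split $Z$ into as few groups of size at most $k$ as possible. For each group and each sign pattern on it, query the mass of disagreement within that group. Among sparse functions that are positive outside $Z$, return one that minimizes the sum of the answers for its patterns.

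**Why it works.** Every node on the path to a leaf target passes, so an exhausted search finds that target. If instead many sets pass, Markov's inequality places all but $O(\tau/p)$ of the negative mass on $Z$. A given point lies in $Z$ with probability at most $Q^{-2}$, and there are only $2^{O(kt)}$ possible selections. Hence $|Z|=O(k/p)$ for all selections at once. Step 4 uses $O(1/p)$ groups and loses $O(\tau)$ on each. Appendix A gives the proof.

## 4. Random signs and representation dimension

We now choose the signs on the supports independently and fairly. The next lemma is the support-counting argument of Mausberg (2026, Theorem 9), stated for arbitrary supports. Counting sign patterns to bound sign-rank goes back to Alon et al. (1985).

**Lemma 5 (Random signs on supports)** Suppose each of $K$ hypotheses on $Q$ points has a designated set of $s$ points, and the $Ks$ designated labels are independent fair signs. With probability at least $3/4$, the uniform prior $\pi$ on these hypotheses satisfies
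$$
\mathrm{adc}_{\eta,\delta}(\pi)\ge c_{\eta,\delta}\,\frac{sK}{K+Q},
$$
where $c_{\eta,\delta}>0$ depends only on $\eta$ and $\delta$.

Appendix B includes the proof.

**Theorem 6 (Dimension of tree classes)** For all sufficiently large $n$ and all $k,p$ as in Section 3, some tree class has the properties in Theorem 4 and
$$
\mathrm{adc}_{\eta,\delta}(\mathcal H)=\Omega_{\eta,\delta}\bigl(2^{n-3pn/k}\bigr).
$$

**Proof** Fix sets satisfying Theorem 4. Apply Lemma 5 to the $K=Q$ leaf hypotheses with $s=\lceil2^{n-3pn/k-2}\rceil$. ∎

Corollary 2 is the case $p=1/8$ and $k=\lceil1/\alpha\rceil$.

## 5. Few queries of small tolerance

The tree search extracts one bit from each answer. To reach dimension $(1/\rho)^{\Omega(m)}$, a learner must extract order $\log(1/\rho)$ bits per answer under every marginal.

**Theorem 7 (Coded incidences)** For integers $N\ge2^{16}$ and $L\ge1$, some class on at most $N^{4L}$ points has VC dimension at most two and $\mathrm{adc}_{\eta,\delta}=\Omega_{\eta,\delta}(N^{L/8})$. For every $0<\varepsilon\le1/4$, it has a proper deterministic learner with error $\varepsilon$ that makes $5L+1$ nonadaptive queries of tolerance $\varepsilon/(1800N^4)$.

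**Why moments suffice.** We take $L$ copies of the point–line grid of Hatami et al. (2022), and require the slopes and the first coordinates to be words of an error-correcting code. Five moments per copy, together with the total negative mass, estimate the squared residual of every line. If only one line has small residuals, it gives the target. If two lines do, the code forces nearly all negative mass onto their intersection. The same alternative between a line and a point underlies the adaptive median learner of Mausberg (2026, Appendix G). Appendix C gives the proof.

## 6. General dimension bounds

The bounds in this section hold for every learnable class.

**Theorem 8 (Representations from learners)** Let $n\ge2$ and $m\ge1$. Suppose $\mathcal H$ has an $(m,\tau,\varepsilon)$-learner with $0<\varepsilon\le1/4$ and $0<\rho=\tau/\varepsilon\le1$. For absolute constants $c,C>0$,
$$
\log\mathrm{dc}(\mathcal H)\le C\bigl(m\log(2/\rho)+\log n\bigr), \tag{5}
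$$
$$
\log\mathrm{dc}(\mathcal H)\le n-\frac{c\rho n}{\log(mn)}+C, \tag{6}
$$
$$
\log\mathrm{dc}(\mathcal H)\le n-\frac{c\rho^2n}{\log(m/n)}+C\qquad(m\ge2n). \tag{7}
$$

Mixing the marginal with a point mass reduces the theorem to error $1/3$ and tolerance $\sigma=\rho/3$. After this reduction, (5) is a version of the transcript bound of Mausberg (2026, Proposition 13). Bound (7) combines a Kashin subspace with multiplicative-weights simulation of the oracle, a technique of Hardt and Rothblum (2010) that Feldman (2017) used for SQ complexity. Each update in that simulation gains order $\sigma^2$. The linear dependence in (6) needs the following stronger step.

**Proposition 9 (Decay of the squared hinge loss)** Suppose $\mathcal H$ has an $(m,\sigma,1/3)$-learner with $0<\sigma\le1/3$. There is an integer $M\le(mn/\sigma)^{O(1)}$ with the following property. For every distribution $\mu$ on $X$ and every integer $T\ge0$, some space $V_T(\mu)\subseteq\mathbb R^X$ of dimension less than $(M+1)^{2T}$ contains, for each $h\in\mathcal H$, a function $F$ with
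$$
\mathbb E_\mu(1-hF)_+^2\le(1+\sigma/8)^{-T}.
$$

**Why the gain is linear.** The learner yields a score $f$ and a function $z:X\to[0,2]$ with $hf\ge1-z$. Here $z$ is a mixture of probability densities with respect to $\mu$, divided by $1+\sigma/8$. As in SQ boosting (Aslam and Decatur, 1998), we reuse the learner on reweighted distributions. Adding the recursive scores directly would control only the unsquared loss, which is too weak for the final correction. We instead multiply their weighted sum by $(3-z)/2$, the tangent to $z^{-1/2}$ at one. The inequality $z(3-z)^2\le4$ then absorbs the whole cost of Cauchy–Schwarz. Appendix D proves the proposition and the theorem.

## 7. Discussion

At a fixed small ratio of tolerance to error, polynomially many queries guarantee a saving of $2^{\Theta(n/\log n)}$ over the trivial representation, and no larger saving holds in general. Theorem 1 does not determine the order of $n-\Delta$ when $\rho\to0$ and $m<n^3$, nor the leading constant in (1). We have not optimized the constants, and the proof takes $\rho_0=2^{-75}$. The classes are random tables, so the separations concern queries and tolerance. They do not give learners running in time polynomial in $n$.

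## Appendix A. Proof of the tree learning theorem

We prove Theorem 4. We first list the required properties of the random sets. The rest of the argument is deterministic.

### A.1. The random sets

**Lemma 10 (Good sets)** With probability $1-o(1)$, uniformly in $k$ and $p$, the following hold.

(a) Let $I$ be any set of $t$ nonroot nodes that forms a subtree together with the root. At most $r$ points lie in fewer than $pt/2$ of the sets $B_v$ with $v\in I$.

(b) For any $t'$ auxiliary sets, at most $192k/p'$ points lie in fewer than $p't'/2$ of them.

(c) Every set of at most $r$ points is disjoint from at least $t'$ auxiliary sets.

(d) Every leaf has $|S_w|\ge2^{n-3pn/k-2}$.

(e) No $3k/p$ of the sets $R_w$ have $3k/p$ points in common.

**Proof** We use the Chernoff bound: a binomial variable of mean $u$ falls below $u/2$ with probability at most $e^{-u/8}$. We also use $1-u\ge4^{-u}$ for $0\le u\le1/2$.

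For (a), fix $I$. A point lies in fewer than $pt/2$ of its sets with probability at most $e^{-pt/8}\le2^{-2n}$, independently of the other points. The probability that at least $j$ points do so is at most
$$
2^{nj}2^{-2nj}=2^{-nj}. \tag{8}
$$
For $j=r$, this is $2^{-6kt}$. To count the choices of $I$, list the $t+1$ nodes of the subtree in breadth-first order. For each of the first $t$, record in $2^k$ bits which children belong to $I$. This string determines $I$ and has exactly $t$ ones. There are therefore at most $\binom{2^kt}{t}\le(e2^k)^t\le2^{3kt}$ choices, and (a) fails with probability at most $2^{-3kt}$.

For (b), the estimate (8) holds again because $p't'=16n$. At $j=192k/p'$ it equals $2^{-12kt'}$. There are at most $\binom J{t'}\le(2e8^k)^{t'}\le2^{6kt'}$ selections.

For (c), a fixed set of at most $r$ points misses a given auxiliary set with probability at least $4^{-p'r}=4^{-k}$. The expected number of auxiliary sets that it misses is at least $2^{k+1}t'\ge4kt'$. It misses fewer than $t'$ with probability at most $e^{-kt'/2}$. The number of point sets to consider is at most $2^{2nr}=2^{kt'/8}$.

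For (d), points belong to $S_w$ independently with probability
$$
2^{-pn/k}(1-p)^{\lceil n/k\rceil}\ge2^{-3pn/k-1}.
$$
Since $p\le1/8$, the mean size is at least $2^{5n/8-1}$. Thus (d) fails with probability at most $2^n\exp(-2^{5n/8-4})$.

For (e), put $j=3k/p$. A union bound over $j$ leaves and $j$ points gives failure probability at most $2^{2nj}2^{-j^2pn/k}=2^{-nj}$. ∎

### A.2. Loss and query count

Fix sets satisfying Lemma 10, any signs, a target $h$, a marginal $D$, and a valid oracle. A set of negative mass zero always passes. A passing set has negative mass at most $2\tau$.

Suppose step 1 marks $t$ nonroot nodes. Then $|Z|\le r$ by (a). Each point outside $Z$ lies in at least $pt/2$ of the passing sets, so
$$
\frac{pt}2\,D^-(X\setminus Z)\le2\tau t.
$$
Hence $D^-(X\setminus Z)\le4\tau/p$.

Suppose instead that the search is exhausted. Any hypothesis returned in step 3 has loss at most $2\tau$. If $h=h_w$, every forbidden set on the path to $w$ has negative mass zero. Then $w$ is marked, its loss answer is at most $\tau$, and step 3 returns a hypothesis. If nothing is returned, $h$ must therefore be sparse. By (c), at least $t'$ auxiliary sets pass. Property (b) gives $|Z|\le192k/p'$, and the same averaging gives $D^-(X\setminus Z)\le4\tau/p'$.

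Whenever step 4 is reached, we consequently have
$$
|Z|\le192k/p',\qquad D^-(X\setminus Z)\le4\tau/p'.
$$
The function that equals $h$ on $Z$ and $+1$ elsewhere is sparse, because either $|Z|\le r$ or $h$ is sparse. It is one of the candidates, and it has no loss on $Z$.

There are at most $192/p'$ groups. The summed answers thus estimate each candidate's loss on $Z$ within $192\tau/p'$. The minimizer has loss at most $384\tau/p'$ on $Z$. Its total loss is at most
$$
388\tau/p'=37248\,\tau/p\le2^{16}\tau/p.
$$

Step 1 uses at most $2^kt$ queries, step 3 at most $t+J$, and step 4 at most $192\cdot2^k/p'$. The total is $O(8^kn/p)$. Every output belongs to the class.

### A.3. VC dimension

Put $j=3k/p\le r$, and suppose that $r+1+j$ points are shattered. Fix $r+1$ of them. At least $2^j\ge j$ distinct hypotheses are negative on all the fixed points. None is sparse, so they come from distinct leaves whose sets $R_w$ contain those points. This contradicts (e). The VC dimension is at most $r+j=99k/p$. Together with (d), this proves Theorem 4.

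## Appendix B. Dimension lower bounds on the supports

We prove Lemma 5. By Warren (1968), $I$ real polynomials of degree at most two in $v\le I$ variables have at most $(8eI/v)^v$ strict sign patterns.

Let $\kappa=1-H_2(\eta)>0$, where $H_2$ is binary entropy. Choose $0<\xi<1$ with $\xi\log(8e/\xi)\le\kappa/2$, and put
$$
c_{\eta,\delta}=(1-\delta)\min\{\xi/2,\kappa/6\},\qquad
d=\Bigl\lfloor c_{\eta,\delta}\frac{sK}{K+Q}\Bigr\rfloor,\qquad
g=\lceil(1-\delta)K\rceil .
$$
It suffices to show that the dimension exceeds $d$ with probability at least $3/4$. This is immediate if $d=0$. Otherwise $s\ge1/c_{\eta,\delta}$.

Suppose a law on $d$-dimensional maps works for some $g$ of the indexed hypotheses. Test each one under the uniform marginal on its designated set, and average. Some single map, with one weight vector per hypothesis, then makes at most $\eta gs$ mistakes on the designated labels. Adding a small positive constant to all scores makes them nonzero and changes no prediction. The resulting $g\times Q$ score matrix has rank at most $d+1\le2d$.

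Fix the $g$ hypotheses. The designated entries of a matrix of rank at most $2d$ are quadratic polynomials in $v=2d(g+Q)\le\xi gs$ variables. The function $u\log(8e/u)$ increases on $(0,1]$, so Warren's theorem allows at most $2^{\kappa gs/2}$ strict patterns. A Hamming ball of radius $\eta gs$ contains at most $2^{(1-\kappa)gs}$ patterns. The random labels lie in one of these balls with probability at most
$$
2^{-\kappa gs/2}\le2^{-3K}.
$$
There are at most $2^K$ choices of the $g$ hypotheses. The total failure probability is at most $4^{-K}\le1/4$.

## Appendix C. The coded incidence class

We prove Theorem 7.

### C.1. Construction and dimension

A word of $[N]^L$ agrees in at least $L/4$ coordinates with at most $2^LN^{3L/4}$ words. Greedy selection therefore gives a code $\mathcal C\subseteq[N]^L$ whose distinct words agree in fewer than $L/4$ coordinates, with
$$
|\mathcal C|\ge2^{-L}N^{L/4}\ge2.
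$$
The domain is $X=\mathcal C\times[2N^2]^L$, of size at most $N^{4L}$. A *line* is a pair $(a,b)\in\mathcal C\times\{1-N^2,\dots,2N^2\}^L$. It contains the point $(u,z)$ when
$$
z_i=a_iu_i+b_i\qquad(i\in[L]). \tag{9}
$$
Every point lies on $|\mathcal C|$ lines, one for each slope word. Distinct lines with the same slope word are disjoint. Different slope words differ in more than $3L/4$ coordinates, and each such coordinate determines $u_i$ at a common point. The code then determines $u$, and (9) determines $z$. Thus two distinct lines share at most one point.

Each line gives a hypothesis with independent fair signs on the line and $+1$ elsewhere. Add all functions with at most one negative point. No two distinct hypotheses share two negative points, so three points cannot be shattered.

Each line with $b\in[N^2]^L$ contains exactly $|\mathcal C|$ points, and there are $2^{-L}|X|$ such lines. Lemma 5 gives signs for which
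$$
\mathrm{adc}_{\eta,\delta}\ge\frac{c_{\eta,\delta}|\mathcal C|}{1+2^L}\ge\frac{c_{\eta,\delta}}2\,4^{-L}N^{L/4}\ge\frac{c_{\eta,\delta}}2N^{L/8}.
$$

### C.2. The moment learner

Put $\tau=\varepsilon/(1800N^4)$ and $\xi=25N^4\tau=\varepsilon/72$. Let $U_i=u_i/N$ and $Z_i=z_i/(2N^2)$. Query $\beta=D^-(X)$ and the $D^-$-integrals of $U_i,Z_i,U_i^2,U_iZ_i,Z_i^2$ for every $i$.

If the answer for $\beta$ is at most $\varepsilon/2$, return the all-positive hypothesis. Its loss is at most $\varepsilon$. Otherwise $\beta>\varepsilon/4=18\xi$.

The residual $z_i-a_iu_i-b_i$ is affine in $U_i,Z_i$, with coefficients of total absolute value at most $5N^2$. The answers therefore estimate the $D^-$-integral of its square within $\xi$. Call a line a *candidate* if all $L$ of its estimates are at most $\xi$. Every line containing all negative points of the target is a candidate, so there is at least one. Since residuals are integers, each candidate satisfies
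$$
D^-\{z_i\ne a_iu_i+b_i\}\le2\xi\qquad(i\in[L]). \tag{10}
$$

Suppose there is exactly one candidate. The target has at least two negative points, because a single point would lie on at least two candidates. The target is therefore the hypothesis of the candidate line. Return it.

Otherwise take two distinct candidates $(a,b)$ and $(a',b')$. If $a=a'$, their $i$th equations are incompatible for some $i$, and (10) gives $\beta\le4\xi$. Hence $a\ne a'$.

Let $G$ contain the negative points at which both $i$th equations hold for all but at most $L/4$ indices $i$. By (10) and Markov's inequality, $D^-(X\setminus G)\le16\xi$. In particular $D(G)>2\xi$.

For any two points of $G$, there are more than $L/4$ indices where $a_i\ne a_i'$ and both points satisfy both equations. The points have equal $u_i$ at these indices, so they have the same word $u$. All negative points lie on one line, so the two points coincide. Thus $G$ is a single point of mass greater than $2\xi$. By (10), it lies on both candidates and is their unique common point. Return the hypothesis that is negative only there. Its loss is at most $16\xi\le\varepsilon$.

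## Appendix D. Representations from arbitrary learners

We prove Proposition 9 and Theorem 8.

### D.1. Reduction to constant error

Fix $x_0\in X$ and split $\mathcal H$ according to the label at $x_0$. Within either part, an oracle of tolerance $\sigma=\rho/3$ for $D$ simulates an oracle of tolerance $3\varepsilon\sigma=\tau$ for the mixture
$$
(1-3\varepsilon)\,\delta_{x_0}+3\varepsilon D,
$$
where $\delta_{x_0}$ is the point mass at $x_0$. Expected loss at most $\varepsilon$ under the mixture implies expected loss at most $1/3$ under $D$. Ordinary dimension is subadditive under unions. At the cost of a factor two, we may therefore assume that $\mathcal H$ has an $(m,\sigma,1/3)$-learner with $\sigma\le1/3$.

The output $g$ of this learner has expected correlation at least $1/3$ with the target, and correlation is at most one. Against every valid oracle,
$$
\Pr\bigl[\mathbb E_Dhg>1/6\bigr]\ge1/5. \tag{11}
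$$

We use two standard facts. The first is Gordan's alternative: if a space $V\subseteq\mathbb R^X$ contains no $F$ with $hF>0$ everywhere, then some marginal $D$ has $\mathbb E_DhF=0$ for all $F\in V$.

The second is the width theorem of Kashin (1977) and Garnaev and Gluskin (1984). There is an absolute constant $C_0$ such that, for each $1\le d\le Q$, some space $E_d\subseteq\mathbb R^X$ of dimension at most $d$ satisfies
$$
\operatorname{dist}_\infty(v,E_d)\le C_0\sqrt{\ln(eQ/d)/d}\ \|v\|_2\qquad(v\in\mathbb R^X).
$$
Put $E_d=\mathbb R^X$ for $d>Q$. Since $\ln(eu)\le u$, every integer $d\ge1$ satisfies
$$
\operatorname{dist}_\infty(v,E_d)\le C_0\,\frac Qd\cdot\frac{\|v\|_2}{\sqrt Q}. \tag{12}
$$

### D.2. Fixing the learner's randomness

Write $Y=X\times\{-1,+1\}$. The next lemma replaces a random list of tests by a fixed list. Its size does not depend on the number of hypotheses.

**Lemma 11 (Few seeds suffice)** Let $0<\gamma\le1$, and let $\mathcal L$ be a random list of at most $W$ functions $Y\to[-2,2]$. For an absolute constant $C_1$, there is a set $\Phi$ of at most $(2Wn/\gamma)^{C_1}$ functions, each taken from a realization of $\mathcal L$, such that every distribution $P$ on $Y$ satisfies
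$$
\Pr\Bigl[\max_{\varphi\in\mathcal L}\mathbb E_P\varphi>\gamma\Bigr]\ge\frac15
\quad\Longrightarrow\quad
\max_{\varphi\in\Phi}\mathbb E_P\varphi>\frac\gamma2 .
$$

**Proof** Put
$$
s=\lceil C\gamma^{-2}\ln(2Wn/\gamma)\rceil,\qquad S=7s(n+1),\qquad\zeta=2e^{-s\gamma^2/128}.
$$
For a large absolute constant $C$, we have $(S+10)W\zeta<1$.

Say that a list *detects* a distribution if some member has mean greater than $3\gamma/4$. There are at most $2^{s(n+1)}$ empirical distributions of $s$ elements of $Y$. Since $0.9^7<1/2$, a union bound gives $S$ realizations of $\mathcal L$ that together detect every such distribution whose detection probability is at least $1/10$. Let $\Phi$ be their union. Its size is at most $SW$, as required.

Let $P$ satisfy the hypothesis, and let $P'$ be the empirical distribution of $s$ independent samples from $P$. By Hoeffding's inequality, the mean of a fixed function moves by more than $\gamma/4$ with probability at most $\zeta$. Except with probability $SW\zeta$, no member of $\Phi$ moves that far. By Markov's inequality, except with probability $10W\zeta$ over the sample, a random list has a member that moves that far with probability at most $1/10$.

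Some $P'$ has both properties. Its detection probability is at least $1/5-1/10$, so $\Phi$ detects it. The detecting function has $P$-mean greater than $\gamma/2$. ∎

**Proof of (5)** Partition $[-1,1]$ into $\lceil1/\sigma\rceil$ equal intervals, and answer each query with the midpoint of the interval containing its expectation. This oracle is valid. For each seed it permits at most $W=\lceil1/\sigma\rceil^m$ outputs $g$. Apply Lemma 11 to the list of functions $yg(x)$, with $\gamma=1/6$.

By (11), for every $D$ and $h$, some selected predictor has positive correlation with $h$ under $D$. Gordan's alternative shows that the span of these predictors represents $\mathcal H$. Its dimension is at most $(12Wn)^{C_1}$. ∎

### D.3. A pointwise certificate

Running a learner against a reference distribution is standard in SQ lower bounds; see Feldman (2017). We extract a pointwise inequality from this run. Put $\theta=1+\sigma/8$.

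**Lemma 12 (Scores and reweightings)** There is an integer $M\le(mn/\sigma)^{O(1)}$ with the following property. For every distribution $\mu$ on $X$, there are functions $a_i:X\to[0,2]$ and $g_i:X\to\mathbb R$, for $i\in[M]$, with $\mathbb E_\mu a_i=1$. For each $h\in\mathcal H$, some probability vector $\lambda$ satisfies
$$
\sum_i\lambda_i\bigl(a_i+hg_i/2\bigr)\ge\theta\qquad\text{everywhere on }X. \tag{13}
$$

**Proof** Let $\bar\mu$ be the distribution on $Y$ with marginal $\mu$ and an independent fair label. For each seed, run the learner and answer every query $q$ by $\mathbb E_{\bar\mu}q$. Form a list from the $2m$ functions $\pm(q-\mathbb E_{\bar\mu}q)$ and the function $yg(x)$, where $g$ is the output. All members take values in $[-2,2]$ and have $\bar\mu$-mean zero.

Fix $D$ and $h$, and let $P$ be the law of $(x,h(x))$. Consider the valid oracle that answers $\mathbb E_{\bar\mu}q$ whenever this is allowed, and answers exactly otherwise. If its run departs from the reference run, the first departure gives a list member of $P$-mean greater than $\sigma$. If it never departs, the two runs have the same output. By (11), with probability at least $1/5$ some member has $P$-mean greater than $\min\{\sigma,1/6\}\ge\sigma/2$.

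Apply Lemma 11 with $W=2m+1$ and $\gamma=\sigma/2$. Repeat functions if necessary so that their number $M$ does not depend on $\mu$. Write them as
$$
\varphi_i(x,y)=2(a_i(x)-1)+yg_i(x).
$$
Averaging over $y$ shows that $0\le a_i\le2$ and $\mathbb E_\mu a_i=1$. For every $D$ and $h$, some $i$ has $\mathbb E_D(a_i+hg_i/2)>\theta$. For fixed $h$, the finite minimax theorem gives (13). ∎

### D.4. Combining the scores

**Proof of Proposition 9** We induct on $T$, for all $\mu$ at once. Take $V_0(\mu)=\{0\}$.

For $T\ge1$, take the functions from Lemma 12 and put $a_0=1$. Each $\mu_i=a_i\mu$ is a probability distribution. Let $V_T(\mu)$ be the span of the functions
$$
a_jg_i\quad\text{and}\quad a_ja_iF'\qquad\bigl(0\le j\le M,\ i\in[M],\ F'\in V_{T-1}(\mu_i)\bigr).
$$
Its dimension is at most $M(M+1)(M+1)^{2T-2}<(M+1)^{2T}$.

Fix $h$ and the vector $\lambda$ in (13). Define
$$
b_i=\frac{\lambda_ia_i}\theta,\qquad z=\sum_ib_i,\qquad f=\frac1{2\theta}\sum_i\lambda_ig_i .
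$$
Then $b_i\ge0$, $0\le z\le2$, and $hf\ge1-z$. By induction, choose $F_i\in V_{T-1}(\mu_i)$ whose residuals $r_i=(1-hF_i)_+$ satisfy $\mathbb E_{\mu_i}r_i^2\le\theta^{-(T-1)}$. Set
$$
F=\frac{2-z}2\,f+\frac{3-z}2\sum_ib_iF_i .
$$
This function belongs to $V_T(\mu)$. Both multipliers are nonnegative, and $hF_i\ge1-r_i$. Therefore
$$
hF\ \ge\ \frac{(2-z)(1-z)}2+\frac{3-z}2\Bigl(z-\sum_ib_ir_i\Bigr)
\ =\ 1-\frac{3-z}2\sum_ib_ir_i .
$$
Cauchy–Schwarz gives
$$
(1-hF)_+^2\le\frac{z(3-z)^2}4\sum_ib_ir_i^2\le\sum_ib_ir_i^2,
$$
where the last step uses $4-z(3-z)^2=(1-z)^2(4-z)\ge0$. Integrating against $\mu$, we obtain
$$
\mathbb E_\mu(1-hF)_+^2\le\frac1\theta\sum_i\lambda_i\,\mathbb E_{\mu_i}r_i^2\le\theta^{-T}.
$$
This completes the induction. ∎

**Proof of (6)** If $\sigma<1/n$, the bound follows from $\mathrm{dc}\le2^n$. Otherwise $\log(M+1)=O(\log(mn))$. Let $\mu$ be uniform, and put
$$
T=\Bigl\lfloor\frac n{4\log(M+1)}\Bigr\rfloor,\qquad d=\lfloor C_0Q\theta^{-T/2}\rfloor+1 .
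$$
For a target $h$, take $F$ from Proposition 9 and let $v=h\,(1-hF)_+$. Then $h(F+v)\ge1$ everywhere, and $\|v\|_2/\sqrt Q\le\theta^{-T/2}$. By (12), some $v'\in E_d$ has $\|v-v'\|_\infty<1$. Thus $h(F+v')>0$ everywhere.

The space $V_T(\mu)+E_d$ does not depend on $h$. Consequently
$$
\mathrm{dc}(\mathcal H)\le2^{n/2}+C_02^n\theta^{-T/2}+1=O\bigl(2^{\,n-\sigma n/(64\log(M+1))}\bigr),
$$
where we used $\log\theta\ge\sigma/8$. ∎

### D.5. Nearly linear query budgets

**Proof of (7)** Put $\Lambda=\log(m/n)\ge1$ and $T=\lfloor c_1n/\Lambda\rfloor$, where $0<c_1<1$ is a small absolute constant chosen below. If $T=0$, the bound follows from $\mathrm{dc}\le2^n$. Assume $T\ge1$, and note that $T\le m$.

Let $P$ be the law of $(x,h(x))$. Consider an oracle that maintains a distribution $R$ on $Y$, initially uniform. On receiving $q$, it repeats the following update while $|\mathbb E_Pq-\mathbb E_Rq|>\sigma$: it takes the sign $s$ of this difference, multiplies $R$ by $e^{s\sigma q}$, and normalizes. It then answers $\mathbb E_Rq$.

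By Hoeffding's lemma, an update changes the relative entropy $\mathrm{KL}(P\|R)$ by
$$
-s\sigma\,\mathbb E_Pq+\ln\mathbb E_Re^{s\sigma q}\le-\sigma^2+\sigma^2/2=-\sigma^2/2.
$$
The updates therefore terminate, and the oracle is valid. It makes at most $T$ updates in total whenever
$$
\mathrm{KL}(P\,\|\,\mathrm{uniform})\le T\sigma^2/2. \tag{14}
$$

Record a run by writing one letter for each answer and the sign $s$ for each update. For a fixed seed, this word determines the whole run without reference to $P$. The number of words with at most $T$ updates is at most
$$
\sum_{j\le T}\binom{m+T}j2^j\le(4em/T)^T=:W.
$$
Apply Lemma 11 to the functions $yg(x)$ given by their outputs, with $\gamma=1/6$. By (11), we obtain at most $(12Wn)^{C_1}$ predictors, one of which has positive correlation with the target whenever (14) holds. Let $V$ be the sum of their span and $E_d$, where
$$
d=\lceil2C_0Qe^{-T\sigma^2/4}\rceil.
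$$

Suppose $V$ does not represent some $h$. Gordan's alternative gives a marginal $D$ such that the vector $v(x)=h(x)D(x)$ is orthogonal to $V$. Since $\|v\|_1=1$ and $v\perp E_d$, equation (12) gives
$$
\|v\|_2^2\le\operatorname{dist}_\infty(v,E_d)\le C_0\frac Qd\cdot\frac{\|v\|_2}{\sqrt Q}.
$$
By Jensen's inequality,
$$
\mathrm{KL}(P\,\|\,\mathrm{uniform})\le\ln\bigl(2Q\|v\|_2^2\bigr)\le\ln\bigl(2(C_0Q/d)^2\bigr)\le T\sigma^2/2 .
$$
Some predictor in $V$ then has positive correlation with $h$ under $D$, which contradicts orthogonality. Hence $\mathrm{dc}(\mathcal H)\le(12Wn)^{C_1}+d$.

The function $u\log(4em/u)$ increases on $(0,m]$, so
$$
\log W\le\frac{c_1n}\Lambda\bigl(\log(4e/c_1)+\Lambda+\log\Lambda\bigr)\le c_1n\bigl(\log(4e/c_1)+2\bigr).
$$
Choose $c_1$ so that this is at most $n/(4C_1)$. Then $(12Wn)^{C_1}=O(2^{n/2})$ and $d=O(2^{n-c_1\sigma^2n/(4\Lambda)})$. This proves (7) and completes Theorem 8. ∎

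## Appendix E. Proof of the main theorem

Take $\rho_0=2^{-75}$. By Remark 3, the upper bounds in (1), (2), and (3) follow from (5), (6), and (7), together with $\Delta\le n$.

For the lower bounds, a class with one hypothesis shows that $\Delta\ge0$. By enlarging $C'$, we may assume that $n$ exceeds any fixed constant. A learner remains valid when the tolerance decreases.

**The lower bound in (1).** Choose
$$
N=\bigl\lfloor\min\{(1800\rho)^{-1/4},2^{n/4}\}\bigr\rfloor,\qquad
L=\min\Bigl\{\Bigl\lfloor\frac{m-1}5\Bigr\rfloor,\Bigl\lfloor\frac n{4\log N}\Bigr\rfloor\Bigr\}.
$$
For $n\ge64$, we have $N\ge2^{16}$ and $L\ge1$. Also $5L+1\le m$, $\tau\le\varepsilon/(1800N^4)$, and $N^{4L}\le2^n$. Take the class of Theorem 7 and pad its domain to size $2^n$ with points that are always positive. The learner ignores these points and labels them correctly, and the dimension does not decrease. Finally,
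$$
L\log N\ge\min\{(m/10)\log N,\ n/8\}=\Omega\bigl(\min\{n,m\log(1/\rho)\}\bigr).
$$

**The lower bound in (2).** Apply Theorem 6 with
$$
1/p=\min\{\lfloor2^{-16}/\rho\rfloor,\ n\},\qquad k=\min\{n,\lfloor(\log m)/10\rfloor\}.
$$
Since $p\ge2^{16}\rho$, the loss is at most $\varepsilon$. Since $m\ge n^3$, the number of queries is $O(m^{3/10}n^2)=O(m^{29/30})$, which is at most $m$ for large $n$. We also have $p\le2^{17}\rho+1/n$, and either $k=n$ or $k\ge(\log m)/20$. Hence
$$
3pn/k=O(1+\rho n/\log m).
$$

**The lower bound in (3).** Take $p=1/8$. The tree learner has loss at most $2^{19}\tau\le\varepsilon$ and uses at most $C_28^kn$ queries, for an absolute constant $C_2\ge1$. If $m/n\le(8C_2)^2$, the claim follows from $\Delta\ge0$ once $C$ is large. Otherwise put
$$
k=\min\{n,\lfloor\tfrac16\log(m/n)\rfloor\}\ge1.
$$
The number of queries is at most $C_2n\sqrt{m/n}\le m$, and $3pn/k=O(1+n/\log(m/n))$. Theorem 6 gives the stated bound. This completes the proof of Theorem 1. ∎
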